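\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{Prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Gu}{G^{\circ}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\title{\bf Exact Designs under Graph Laplacian Regularization:\\ Sharp Factors of Two and Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Del Castillo studied D- and G-optimality of continuous designs on manifolds and proposed a labeling algorithm, ODOEM. We determine how much G-optimality survives when exactly $k$ points of a finite sample are labeled. We assume that the penalty matrix is diagonally dominant with nonpositive off-diagonal entries, as is $\lambda_AI+\lambda_IL$ for any graph Laplacian $L$. A design is judged by the maximum posterior variance of a new response, noise included. An exact D-optimal design is then within a factor $2$ of the best $k$-point design, and the discrete ODOEM design is within a factor $3$. Examples with weak regularization, which can be placed on any Riemannian manifold, show that both constants are sharp for every $k\ge2$. At most $(k-1)/\ve$ exchanges improve the factor of ODOEM to $2+2\ve$. No sequential labeling rule guarantees a factor below $2$. On general graphs, no polynomial-time algorithm guarantees a factor below $15/11$ unless $\mathrm{P}=\mathrm{NP}$.
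\end{abstract}

\section{Introduction}\label{sec:intro}

An experimenter who holds $n$ unlabeled instances and can afford $k$ labels has to choose a subset. When the instances lie near a manifold, it is common to join neighboring instances in a graph and to penalize the fitted function with the graph Laplacian \citep{BNS}. The choice of the subset then becomes a regularized problem of optimal design \citep{He}.

\citet{LDC} state, for this model, an analogue of the equivalence theorem of \citet{KW}, together with a convergence theorem for their algorithm ODOEM. Both statements concern continuous designs, that is, probability measures. On a finite candidate set they use a discrete form of the algorithm, which repeatedly labels the unlabeled point of largest prediction variance. For that form they show only that the determinant increases. We ask how far their conclusions extend to designs with exactly $k$ points.

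A small example shows what can go wrong. Place seven points at positions $-3,\dots,3$ along a curve, with a dense cluster at each end. For suitable penalties the prior variance is largest at $0$, so ODOEM labels $0$ first. Its second label goes to one end, and the other end keeps a variance of about $3$, in suitable units. Labels at $-2$ and $2$ would have left a variance of at most about $1$ everywhere. We prove that no graph and no value of $k$ is worse than this.

Several lines of work bear on the question. Designs for Gaussian fields associated with Markov chains go back to \citet{Ylv}. \citet{JMY} showed that, in a limit of weak correlation, D- and G-optimality lead to maximin and minimax distance designs. For distances, packing and covering radii are related by a factor $2$, and farthest-point selection is a $2$-approximation \citep{Gon}. The cost of nested solutions in that setting is studied by \citet{Koz}. Our counting arguments are modeled on the pigeonhole proof of Gonzalez. That proof does not apply directly, because variance behaves like effective resistance to a \emph{set}. At the center of a star with $k$ labeled leaves, this is $k$ times smaller than the resistance to the nearest label.

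For general kernels, the maximum-variance rule is pivoted Cholesky factorization, which can lose a factor exponential in $k$ \citep{Hig}. Subsets of maximal determinant are within a factor $(k+1)^2$ of the best rank-$k$ approximation in the entrywise maximum norm \citep{GT}. Recent work obtains better bounds for determinant maximization by selecting more than $k$ points \citep{Skel,Aug}. For Laplacian models the variance is a supermodular function of the design \citep{MS,MGS}. The method of \citet{KMGG} then matches the best maximum variance, but with logarithmically many times more labels. We know of no earlier guarantee for the maximum variance on general graphs that uses exactly $k$ labels and has a factor independent of $k$.

Our results assume a penalty of Laplacian type (Section~\ref{sec:model}). The factors below refer to the maximum variance of a new response, noise included. a) We give a lower bound on the maximum prediction variance that holds for all $k$-point designs at once, and deduce that exact D-optimal designs are G-optimal within a factor $2$. b) We prove that ODOEM is G-optimal within a factor $3$ at every step, and that a short exchange phase brings the factor arbitrarily close to $2$. c) We construct weakly regularized examples on any manifold showing that $2$ and $3$ are sharp, and that no sequential rule can guarantee less than $2$. d) We show that on general graphs any factor below $15/11$ is NP-hard to achieve. If the noise is left out of the variance, all these lower bounds remain valid, and we prove the upper bounds $5$ and $7$ in place of $2$ and $3$.

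Section~\ref{sec:model} fixes the model. Section~\ref{sec:theory} treats D-optimal designs and Section~\ref{sec:alg} treats ODOEM. Section~\ref{sec:lower} contains the examples and the hardness result, and Section~\ref{sec:conc} lists what remains open. The auxiliary propositions are proved in the Supplementary Material. No theorem about continuous designs is used.

\section{Exact Designs on Manifold Data}\label{sec:model}

\subsection{Laplacian Regularized Model}

Let $\X$ be a set of $n$ points, and let $L$ be the Laplacian of a graph on $\X$ with nonnegative edge weights. A \emph{design} is a subset $S\subseteq\X$, each point of which is labeled once. The noise variance is scaled to $1$.

The information matrix of \citet{LDC} is $Z^\top Z+\lambda_AI+\lambda_IX^\top LX$, with $\lambda_A,\lambda_I>0$. The rows of $X$ are the feature vectors of all points, and the rows of $Z$ are those of the labeled points. For a kernel with invertible Gram matrix $\mathcal K=XX^\top$, we may take $X$ square and use the function values $X\beta$ as parameters. The information matrix becomes
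\begin{equation}\label{eq:M}
M(S)=C+\sum_{s\in S}e_se_s^\top,\qquad C=\lambda_A\mathcal K^{-1}+\lambda_IL .
\end{equation}
This change of parameters preserves prediction variances and ratios of determinants.

We say that $C$ is of \emph{Laplacian type} if it is symmetric positive definite and
\begin{equation}\label{eq:type}
C_{xz}\le0\quad(x\ne z),\qquad C\one\ge0\quad\text{entrywise}.
\end{equation}
\emph{This is assumed throughout}, and the upper bounds use nothing else about $C$. The main case is $C=\lambda_AI+\lambda_IL$, for any graph. Condition \eqref{eq:type} also holds for a Gaussian kernel of sufficiently small range when all pairs of points have positive weight, because $\mathcal K^{-1}\to I$ as the range shrinks. It need not hold for wide kernels.

Write
\[
K_S=M(S)^{-1},\qquad d(z,S)=K_S(z,z).
\]
Thus $d$ is the prediction variance used by \citet{LDC}. It is the posterior variance of the function value at $z$ under a Gaussian prior with precision $C$. We abbreviate $S\cup\{x\}$ and $S\setminus\{x\}$ to $S+x$ and $S-x$. For $x\notin S$, the rank-one update formulas are
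\begin{align}
|M(S+x)|&=|M(S)|\,\{1+d(x,S)\},\label{eq:det}\\
K_{S+x}(y,z)&=K_S(y,z)-\frac{K_S(y,x)K_S(x,z)}{1+d(x,S)}.\label{eq:update}
\end{align}
In particular, $d(z,S)$ does not increase when $S$ grows.

\subsection{Design Criteria}

Let $1\le k<n$, and define
\[
G(S)=\max_{z\in\X}d(z,S),\qquad \Gu(S)=\max_{z\notin S}d(z,S),\qquad G_k^*=\min_{|S|=k}G(S).
\]
A new response at $z$ has posterior variance $1+d(z,S)$. We define the \emph{loss} of a $k$-point design $T$ as
\[
\Lambda(T)=\frac{1+G(T)}{1+G_k^*}.
\]
Since $G(T)/G_k^*\ge\Lambda(T)$, a lower bound on the loss is also a lower bound on $G(T)/G_k^*$.

A $k$-point design is \emph{D-optimal} if its determinant equals $D_k=\max_{|S|=k}|M(S)|$. A design $T$ is \emph{exchange-optimal} if $|M(T-t+x)|\le|M(T)|$ for all $t\in T$ and $x\notin T$. Every D-optimal design is exchange-optimal.

By ODOEM we mean the discrete algorithm at the end of Section~4 of \citet{LDC}, run with a fixed matrix $C$. It starts from $T_0=\emptyset$ and sets
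\[
z_j\in\operatorname*{argmax}_{z\notin T_{j-1}}d(z,T_{j-1}),\qquad T_j=T_{j-1}+z_j .
\]
All our statements hold for every way of breaking ties.

\section{Approximate Equivalence Theorem for Exact Designs}\label{sec:theory}

We need four auxiliary results. The first is the standard maximum principle for inverses of diagonally dominant M-matrices \citep[see][]{DMS}.

\begin{Prop}\label{p:max}
For every design $S$ and all $x,z\in\X$,
\[
0\le K_S(x,z)\le\min\{d(x,S),d(z,S)\},\qquad \sum_{s\in S}K_S(x,s)\le1 .
\]
\end{Prop}

Given $\rho>0$, call an integer $m\ge1$ \emph{admissible} if $(m-1)\rho<1$, and put
\[
\Delta_m=\frac{\rho}{1-(m-1)\rho}.
\]
The sharp constants come from $m=1$, for which $\Delta_1=\rho$. Larger values of $m$ are needed only when $\rho$ is small compared with the noise.

The next proposition is the main tool. It says that if a point is predicted well by $S$ and badly by $T$, then under $T$ it has a large covariance with individual points of $S$.

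\begin{Prop}\label{p:wit}
Let $S,T$ be designs, let $x\in\X$ satisfy $d(x,S)\le\rho$, and let $m$ be admissible. If $d(x,T)>\Delta_m$, then at least $m$ points $s\in S\setminus T$ satisfy
\[
K_T(x,s)\ge d(x,T)-\Delta_m .
\]
\end{Prop}

We call these points \emph{witnesses} for the pair $(x,T)$.

\begin{Prop}\label{p:lab}
For all designs $S$ and $T\ne\X$,
\[
G(T)\le\max\{\Gu(T),1\},\qquad G(T)\le\Gu(T)+G(S).
\]
\end{Prop}

\begin{Prop}\label{p:num}
For $\rho>0$ and $q\in\{1,2\}$,
\[
\min_{m\ \mathrm{admissible}}\Big\{q\Delta_m+\frac{1+\Delta_m}{m}\Big\}\le\min\{(q+1)\rho+1,\;2(q+1)\rho\}.
\]
\end{Prop}

The lower bound on the maximum variance in Proposition~3 of \citet{LDC} depends on the design being evaluated. To compare designs we need a bound that is common to all of them. For a nonempty set $U\subseteq\X$, let
\[
\ell(U)=\min_{t\in U}d(t,U-t)
\]
be its smallest leave-one-out variance.

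\begin{theorem}[\textbf{Lower Bound for the Maximum Prediction Variance}]\label{t:pack}
Let $C$ be of Laplacian type. For every set $U$ of $k+1$ points and every design $S$ of $k$ points,
\[
\Gu(S)\ge\max\Big\{\frac{\ell(U)-1}{2},\;\frac{\ell(U)}4\Big\}.
\]
\end{theorem}

\begin{proof}
Put $\rho=\Gu(S)$ and $\ell=\ell(U)$. Fix an admissible $m$ and write $\Delta=\Delta_m$. By Proposition~\ref{p:num} with $q=1$, it suffices to prove
\begin{equation}\label{eq:pack}
\ell\le\Delta+\frac{1+\Delta}{m}.
\end{equation}
We may assume $\ell>\Delta$.

Each $t\in U\setminus S$ satisfies $d(t,S)\le\rho$ and $v_t:=d(t,U-t)\ge\ell>\Delta$. By Proposition~\ref{p:wit}, the pair $(t,U-t)$ has at least $m$ witnesses in $S\setminus(U-t)=S\setminus U$. Since $|U\setminus S|=|S\setminus U|+1$, some point $s$ is a witness for at least $m+1$ different points $t$. For each of them, \eqref{eq:update} gives
\[
K_U(s,t)=\frac{K_{U-t}(s,t)}{1+v_t}\ge\frac{v_t-\Delta}{1+v_t}\ge\frac{\ell-\Delta}{1+\ell}.
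\]
By Proposition~\ref{p:max}, the numbers $K_U(s,t)$, $t\in U$, are nonnegative and sum to at most $1$. Hence $(m+1)(\ell-\Delta)\le1+\ell$, which is \eqref{eq:pack}.
\end{proof}

\begin{theorem}[\textbf{Approximate Equivalence Theorem}]\label{t:two}
Let $C$ be of Laplacian type. Every exchange-optimal $k$-point design $T$, and in particular every D-optimal one, satisfies
\[
G(T)\le\min\{2G_k^*+1,\;5G_k^*\}.
\]
Consequently $\Lambda(T)\le2$.
\end{theorem}

\begin{proof}
Let $x\notin T$ attain $\Gu(T)$ and put $U=T+x$. By \eqref{eq:det}, for each $t\in U$,
\[
|M(U-t)|\,\{1+d(t,U-t)\}=|M(U)|=|M(T)|\,\{1+\Gu(T)\}.
\]
Exchange-optimality gives $|M(U-t)|\le|M(T)|$, so $\ell(U)\ge\Gu(T)$. Apply Theorem~\ref{t:pack} to a design $S$ with $G(S)=G_k^*$. This yields $\Gu(T)\le\min\{2G_k^*+1,4G_k^*\}$, and Proposition~\ref{p:lab} completes the proof.
\end{proof}

\section{Analysis and Improvement of the Sequential Algorithm}\label{sec:alg}

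An ODOEM design need not be exchange-optimal, because later labels can make an earlier one partly redundant. We therefore follow the variance of a single witness through the run.

\begin{theorem}[\textbf{Guarantee for ODOEM}]\label{t:three}
Let $C$ be of Laplacian type. For every $1\le k<n$, the ODOEM design $T_k$ satisfies:
\begin{enumerate}
\item $G(T_k)\le\min\{3G_k^*+1,\;7G_k^*\}$, and consequently $\Lambda(T_k)<3$;
\item $|M(T_k)|\ge2^{-(k-1)}D_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(1)} Let $S$ be a $k$-point design with $G(S)=G_k^*=:\rho$. Run the algorithm for $k+1$ steps and put $v_j=d(z_j,T_{j-1})=\Gu(T_{j-1})$. These numbers do not increase with $j$, so all of them are at least $v:=v_{k+1}=\Gu(T_k)$. Fix an admissible $m$ and write $\Delta=\Delta_m$. We claim that
\begin{equation}\label{eq:greedy}
v\le2\Delta+\frac{1+\Delta}{m}.
\end{equation}
We may assume $v>2\Delta$.

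By Proposition~\ref{p:wit}, each of the $k+1$ pairs $(z_j,T_{j-1})$ has at least $m$ witnesses in $S$. As $|S|=k$, some $s\in S$ is a witness at $m+1$ steps $j_0<j_1<\dots<j_m$. Put
\[
b_j=d(s,T_j)-\Delta .
\]
This sequence does not increase.

Let $j$ be one of the steps $j_0,\dots,j_m$, and put $a=d(s,T_{j-1})$. A witness is unlabeled at that step, so the selection rule gives $a\le v_j$. Proposition~\ref{p:max} gives $a\ge K_{T_{j-1}}(z_j,s)\ge v_j-\Delta$. Therefore
\begin{equation}\label{eq:blow}
b_{j-1}\ge v-2\Delta>0 .
\end{equation}
The function $u\mapsto(u-\Delta)^2/(1+u)$ increases for $u\ge\Delta$, and $\Delta<a\le v_j$. So \eqref{eq:update} gives
\[
d(s,T_j)\le a-\frac{(v_j-\Delta)^2}{1+v_j}\le a-\frac{(a-\Delta)^2}{1+a}.
\]
Substituting $a=b_{j-1}+\Delta$, we obtain
\begin{equation}\label{eq:brec}
b_j\le\frac{(1+\Delta)\,b_{j-1}}{1+\Delta+b_{j-1}} .
\end{equation}

By \eqref{eq:blow} at $j=j_m$, all $b_i$ with $i<j_m$ are positive. By \eqref{eq:brec}, the reciprocal $1/b_j$ grows by at least $1/(1+\Delta)$ at each of the $m$ steps $j_0,\dots,j_{m-1}$. It does not decrease at the other steps before $j_m$. Hence
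\[
v-2\Delta\le b_{j_m-1}\le\frac{1+\Delta}{m},
\]
which proves \eqref{eq:greedy}. Proposition~\ref{p:num} with $q=2$ now gives $\Gu(T_k)\le\min\{3\rho+1,6\rho\}$, and Proposition~\ref{p:lab} gives statement~1.

\textbf{(2)} Let $1\le j<k$, and let $U$ be a D-optimal design of $j+1$ points. Remove from $U$ a point attaining $\ell(U)$. By \eqref{eq:det} and Theorem~\ref{t:pack} with $S=T_j$,
\[
D_{j+1}\le D_j\{1+\ell(U)\}\le2D_j\{1+\Gu(T_j)\}=2D_j\,\frac{|M(T_{j+1})|}{|M(T_j)|}.
\]
Multiply these inequalities and use $D_1=|M(T_1)|$.
\end{proof}

For general matrices, the greedy volume bound of \citet{CMI} corresponds to a factor $(k!)^{-2}$ in statement~2. The better factor $2^{-(k-1)}$ limits the work needed to improve an ODOEM design by exchanges in the manner of \citet{Fed}, as in Algorithm~1.

\begin{algorithm}[!htbp]
\caption{ODOEM followed by exchanges}
\textbf{Input:} the matrix $C$, a budget $k<n$ and a tolerance $0<\ve\le1$.
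\begin{enumerate}
\item Let $T$ be the ODOEM design $T_k$.
\item Find $x\notin T$ attaining $\Gu(T)$. Put $U=T+x$ and find $t\in U$ attaining $\ell(U)$.
\item If $1+\Gu(T)>(1+\ve)\{1+\ell(U)\}$, replace $T$ by $U-t$ and return to step 2.
\end{enumerate}
\textbf{Output:} the design $T$.
\end{algorithm}

\begin{theorem}[\textbf{Guarantee after Exchanges}]\label{t:alg}
Let $C$ be of Laplacian type. Algorithm~1 makes at most $(k-1)/\ve$ exchanges, and its output satisfies $\Lambda(T)\le2+2\ve$.
\end{theorem}

\begin{proof}
By \eqref{eq:det}, each exchange multiplies the determinant by more than $1+\ve$. By Theorem~\ref{t:three}, the number of exchanges is at most $(k-1)/\log_2(1+\ve)\le(k-1)/\ve$. At termination, Theorem~\ref{t:pack} gives
\[
1+\Gu(T)\le(1+\ve)\{1+\ell(U)\}\le2(1+\ve)(1+G_k^*).
\]
The right side exceeds $2$, so by Proposition~\ref{p:lab} it also bounds $1+G(T)$.
\end{proof}

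\section{Extremal Examples and Lower Bounds}\label{sec:lower}

In this section the graphs have unit edge weights and
\begin{equation}\label{eq:C}
C=\lambda(L+\mu I),\qquad\text{that is,}\quad \mathcal K=I,\quad\lambda_I=\lambda,\quad\lambda_A=\lambda\mu .
\end{equation}
Let $\mathcal M$ be a Riemannian manifold of positive dimension. An \emph{instance on $\mathcal M$} consists of a finite set $\X\subset\mathcal M$, the graph joining points at geodesic distance at most some $r>0$, and the matrix \eqref{eq:C} for some $\lambda,\mu>0$. A short minimizing geodesic is isometric to an interval. After rescaling, any finite configuration on the real line with $r=1$ therefore gives an instance on $\mathcal M$.

\subsection{The Factor Three for ODOEM}

The \emph{barbell} consists of the integers $P=\{-3,\dots,3\}$, a set $Q_+$ of $N$ points in $(3,4]$, and its mirror image $Q_-$. With $r=1$, the set $P$ is a path. Each $Q_\pm$ is a clique whose points are all adjacent to $\pm3$ and to no other point of $P$. Let $\pi$ fix $P$ and send $Q_\pm$ to $\pm3$.

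\begin{Prop}\label{p:bar}
Fix $b>6$. On the barbell, take $\lambda=1/N$ and $\mu=1/\{N(b-3)\}$. Let $W$ be the Brownian bridge on $[-b,b]$, whose covariance is $\Gamma(i,j)=(b+i)(b-j)/(2b)$ for $i\le j$. As $N\to\infty$,
\[
\lambda\,d(z,S)-\operatorname{Var}\big(W_{\pi z}\mid W_{\pi s},\,s\in S\big)\longrightarrow0,
\]
uniformly over all points $z$ and all designs $S$ on which $\pi$ is injective.
\end{Prop}

\begin{theorem}[\textbf{Sharpness for ODOEM}]\label{t:sharp3}
For every $\mathcal M$, every $k\ge2$ and every $0<\ve<1$, there is an instance on $\mathcal M$ for which every run of ODOEM satisfies
\[
\Lambda(T_k)\ge3-\ve,\qquad |M(T_k)|\le(2-\ve)^{-\lfloor k/2\rfloor}D_k .
\]
The instance can be chosen with $G_k^*$ arbitrarily large.
\end{theorem}

\begin{proof}
Take $h=\lfloor k/2\rfloor$ barbells with no edges between them, and add one isolated point if $k$ is odd. Use the parameters of Proposition~\ref{p:bar}. Different components are independent. The isolated point has $\lambda d=1/\mu\to\infty$, so for large $N$ it is labeled first. We include it in all the comparison designs as well. It then has $d\le1$ and cancels from ratios of determinants, so we can ignore it.

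Below, variances are multiplied by $\lambda$ and given in the limit $N\to\infty$. Recall that a Brownian bridge has conditional variance $\alpha\beta/(\alpha+\beta)$ at a point whose nearest pinned points on the two sides are at distances $\alpha$ and $\beta$.

\emph{The run of ODOEM.} In an unlabeled barbell, the variance at position $i$ is $(b^2-i^2)/(2b)$. Its unique maximum is $b/2>3$, at $i=0$. Once $0$ is labeled, the variance at $i$ is $|i|(1-|i|/b)$. This is largest exactly at the two ends $i=\pm3$, where it equals
\[
w=3(1-3/b)<3 .
\]
Labeling a point at one end reduces the variance at that end to $0$ and leaves the other end at $w$. For large $N$, ODOEM therefore labels the $h$ centers, and then one point at each of $h$ different ends. Since there are $2h$ ends, $\lambda G(T_k)\to w$.

\emph{A better design for prediction.} Label $-2$ and $2$ in every barbell. The variances at $0$, $\pm1$ and $\pm3$ are $1$, $3/4$ and $(b-3)/(b-2)$. Hence $\limsup\lambda G_k^*\le1$. Since $\lambda\to0$, it follows that $\liminf\Lambda(T_k)\ge w$.

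\emph{A better determinant.} By \eqref{eq:det}, the scaled factors contributed by the ODOEM labels have product $(wb/2)^h=\{3(b-3)/2\}^h$. Labeling $-3$ and $3$ in every barbell gives instead
\[
\Big\{\frac{b^2-9}{2b}\cdot\frac{6(b-3)}{b+3}\Big\}^h=\Big\{\frac{3(b-3)^2}{b}\Big\}^h .
\]
Thus $\liminf D_k/|M(T_k)|\ge\{2(1-3/b)\}^h$.

Choose $b$ large and then $N$ large. Finally, $G(T_k)\to\infty$ as $N\to\infty$, so $G_k^*\to\infty$ by Theorem~\ref{t:three}.
\end{proof}

\subsection{The Factor Two for D-Optimal and Sequential Designs}

Let $R(z,S)$ be the effective resistance between $z$ and the set $S$ when every edge has resistance $1$. It is $0$ if $z\in S$, and $\infty$ if the component of $z$ does not meet $S$.

\begin{Prop}\label{p:res}
Under \eqref{eq:C}, for all $z$ and $S$,
\[
\big\{R(z,S)^{-1}+n\mu\big\}^{-1}\le\lambda\,d(z,S)\le R(z,S)+\lambda .
\]
\end{Prop}

\begin{theorem}[\textbf{Sharpness for D-Optimal and Nested Designs}]\label{t:sharp2}
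For every $\mathcal M$, every $k\ge1$ and every $\ve>0$, there is an instance on $\mathcal M$, with $G_k^*$ arbitrarily large, such that:
\begin{enumerate}
\item every D-optimal $k$-point design $T$ has $\Lambda(T)\ge2-\ve$;
\item all designs $T\subset T'$ of sizes $k$ and $k+1$ have $\max\{\Lambda(T),\Lambda(T')\}\ge2-\ve$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a path on three vertices and $k-1$ isolated points, and let $\mu=\lambda\to0$. By Proposition~\ref{p:res}, $\lambda G(S)\to\max_zR(z,S)$ for every design $S$. This limit is infinite unless $S$ meets all $k$ components. For such $S$ it depends only on the labels in the path:
\[
\begin{array}{c|cccc}
\text{labels in the path}&\text{one end}&\text{middle}&\text{middle and one end}&\text{both ends}\\ \hline
\max_zR(z,S)&2&1&1&1/2
\end{array}
\]
Hence $\lambda G_k^*\to1$ and $\lambda G_{k+1}^*\to1/2$.

\textbf{(1)} Compute $|M(S)|/|C|$ by adding one point at a time in \eqref{eq:det}. The first label in a component contributes a factor of order $\lambda^{-2}$, because $1/(n\lambda\mu)\le d(z,\emptyset)\le1/(\lambda\mu)$. Any further label contributes $O(\lambda^{-1})$, by Proposition~\ref{p:res}. For small $\lambda$, a D-optimal design therefore has one point in each component, and its point in the path maximizes $d(z,\emptyset)$.

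The Laplacian of the path has eigenvectors $(1,1,1)$, $(1,0,-1)$ and $(1,-2,1)$, with eigenvalues $0$, $1$ and $3$. Consequently
\[
\lambda\,d(\text{end},\emptyset)-\lambda\,d(\text{middle},\emptyset)=\frac1{2(1+\mu)}-\frac1{2(3+\mu)}>0 .
\]
So an end is labeled, and the loss tends to $2$.

\textbf{(2)} If $T$ omits the middle vertex, then $\max_zR(z,T)\ge2$, whereas the optimum for $k$ points is $1$. If $T$ contains the middle vertex, so does $T'$. Then $\max_zR(z,T')\ge1$, whereas the optimum for $k+1$ points is $1/2$.
\end{proof}

Statement~2 applies to every rule that orders the points without knowing the final budget, however much computation it uses. Since $G_k^*$ can be arbitrarily large in Theorems~\ref{t:sharp3} and~\ref{t:sharp2}, the coefficients in the bounds $3G_k^*+1$ and $2G_k^*+1$ cannot be lowered by enlarging the additive constant.

\subsection{A Limit for Polynomial-Time Algorithms}

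\citet{MS} used independent sets in regular graphs to show that exact minimization of the average variance is NP-hard. For the maximum variance, subdividing the edges produces a constant gap. We use the fact that it is NP-complete to decide whether a cubic graph has a vertex cover of a given size \citep{GJ}. The graphs in this subsection are not tied to a fixed manifold.

\begin{theorem}[\textbf{Hardness of Approximation}]\label{t:hard}
Let $1\le c<15/11$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given a graph, rational $\lambda,\mu>0$ and a budget $k$, always returns a $k$-point design with $\Lambda(T)\le c$ for the penalty \eqref{eq:C}. This holds even for graphs of maximum degree three.
\end{theorem}

\begin{proof}
Let $(V,E)$ be a cubic graph and let $\tau\le|V|$. Replace each edge by a path of five edges, and put $k=|E|+\tau$. Write $\alpha\,\|\,\beta=\alpha\beta/(\alpha+\beta)$.

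\textbf{(1)} \emph{A vertex cover of size $\tau$ gives a $k$-point design with $\max_zR(z,S)\le2/3$.}

Label the cover. On each path, choose an endpoint in the cover and label the vertex at distance $3$ from it. An unlabeled vertex now lies in one of two configurations. The first is a segment of length at most $3$ between two labels, where $R\le1\,\|\,2=2/3$. The second consists of three legs of length $2$ that start at an unlabeled vertex of $V$ and end in labels. There $R=2/3$ at the center, and $R=1\,\|\,(1+1)=2/3$ in the middle of each leg.

\textbf{(2)} \emph{A $k$-point design with $\max_zR(z,S)<10/11$ gives a vertex cover of size at most $\tau$.}

Adding labels can only lower resistances. Every path has a labeled interior vertex, since otherwise one of its vertices would have $R\ge2\,\|\,3>1$. Call an edge of $E$ \emph{light} if its path has exactly one labeled interior vertex, and \emph{heavy} otherwise. If there are $h$ heavy edges, counting labels gives
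\begin{equation}\label{eq:count}
|S\cap V|+h\le\tau .
\end{equation}

For $u\in V$, the \emph{arm} of $u$ on an incident path is the distance from $u$ to the nearest labeled interior vertex of that path. No arm equals $4$, since its midpoint would have $R\ge2\,\|\,2=1$. So the two arms on a light edge are $2$ and $3$.

Let $B$ be the set of vertices in $V\setminus S$ that have an arm equal to $3$. Then $(S\cap V)\cup B$ covers all light edges. Let $u\in B$ have arms $3,\alpha,\beta$. The neighbor of $u$ on the first arm has
\[
R=2\,\|\,\big(1+(\alpha\,\|\,\beta)\big).
\]
Unless $\alpha=\beta=1$, this is at least $2\,\|\,(5/3)=10/11$. Hence every $u\in B$ meets two heavy edges. Each edge has two endpoints, so at least $|B|$ heavy edges meet $B$.

Add to $(S\cap V)\cup B$ one endpoint of each heavy edge that does not meet $B$. The result is a vertex cover of size at most $|S\cap V|+|B|+(h-|B|)$, which is at most $\tau$ by \eqref{eq:count}.

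\textbf{(3)} Fix a rational $\delta>0$ with $c\,(2/3+2\delta)<(11/10+\delta)^{-1}$, and take $\lambda=\delta$ and $\mu=\delta/n$. We apply Proposition~\ref{p:res}. If a cover of size $\tau$ exists, every design $T$ with $\Lambda(T)\le c$ has
\[
\lambda\{1+G(T)\}\le c\,(2/3+2\delta).
\]
If no such cover exists, every $k$-point design has $\lambda\{1+G(T)\}\ge(11/10+\delta)^{-1}$. Since $G(T)$ can be computed exactly in polynomial time, the algorithm would decide between the two cases.
\end{proof}

\section{Conclusions}\label{sec:conc}

For penalties of Laplacian type and every $k\ge2$, the supremum of the loss $\Lambda$ is exactly $2$ for D-optimal designs and exactly $3$ for ODOEM. Exchanges close the gap between the two up to any tolerance. No sequential rule can guarantee less than $2$, and no polynomial-time algorithm can guarantee less than $15/11$ unless $\mathrm P=\mathrm{NP}$.

Several questions remain open. The best factor for sequential rules lies between $2$ and $3$. If $\mathrm P\ne\mathrm{NP}$, the threshold for polynomial-time algorithms lies between $15/11$ and $2$. Our extremal examples use weak regularization, and we do not claim that the constants $5$ and $7$ for the ratio $G(T)/G_k^*$ are sharp. They could be replaced by $2$ and $3$ if the additive terms in Theorems~\ref{t:two} and~\ref{t:three} can be removed. Finally, it would be useful to know which wide ambient kernels, for which \eqref{eq:type} can fail, still allow a factor independent of $k$.

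\clearpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:max}}]
The matrix $M=M(S)$ also satisfies \eqref{eq:type}. Thus
\[
u^\top Mu=\frac12\sum_{y\ne z}(-M_{yz})(u_y-u_z)^2+\sum_z(M\one)_z\,u_z^2,
\]
and all the coefficients are nonnegative. The vector $u=K_Se_x$ is the unique minimizer of $u^\top Mu-2u_x$, and $u_x=d(x,S)>0$. Truncating every coordinate to the interval $[0,u_x]$ leaves $u_x$ unchanged and does not increase any term above. By uniqueness, $0\le K_S(z,x)\le d(x,S)$ for all $z$. Symmetry gives the bound by $d(z,S)$.

Finally, $M\one\ge\sum_{s\in S}e_s$ entrywise. Multiplying by the nonnegative matrix $K_S$ gives $\one\ge\sum_{s\in S}K_Se_s$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:wit}}]
Write $v=d(x,T)$ and $\Delta=\Delta_m$. For $s\in S\setminus T$, put $h_s=K_{S\cup T}(x,s)$ and $y_s=K_T(x,s)$. The $(x,x)$ entry of the identity
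\[
K_T-K_{S\cup T}=K_{S\cup T}\Big(\sum_{s\in S\setminus T}e_se_s^\top\Big)K_T,
\]
together with $d(x,S\cup T)\le d(x,S)\le\rho$, gives
\[
v\le\rho+\sum_{s\in S\setminus T}h_sy_s .
\]
By Proposition~\ref{p:max}, we have $0\le h_s\le\rho$, $\sum_sh_s\le1$ and $0\le y_s\le v$.

Suppose that there are at most $m-1$ witnesses. Their total weight $H=\sum_{s\text{ witness}}h_s$ satisfies $H\le(m-1)\rho<1$. Let $y^*$ be the largest $y_s$ among the other points of $S\setminus T$, or $0$ if there are none. Since $v>\Delta$, we have $y^*<v-\Delta$ in both cases. Then
\[
v\le\rho+Hv+(1-H)y^*<\rho+v-(1-H)\Delta\le v,
\]
a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:lab}}]
For $t\in T$, Proposition~\ref{p:max} gives $d(t,T)\le\sum_{s\in T}K_T(t,s)\le1$. This proves the first inequality.

For the second, let $x$ attain $G(T)$ and put $\rho=G(S)$. We may assume $G(T)>\rho$. Proposition~\ref{p:wit} with $m=1$ gives a point $s\notin T$ with $K_T(x,s)\ge G(T)-\rho$. By Proposition~\ref{p:max}, $K_T(x,s)\le d(s,T)\le\Gu(T)$.
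\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:num}}]
Put $c=q+1$. The choice $m=1$ gives the value $c\rho+1$, which is at most $2c\rho$ if $c\rho\ge1$.

If $c\rho<1$, take $m=\lceil1/(c\rho)\rceil\ge2$. Then $1/(cm)\le\rho<1/\{c(m-1)\}$, so $m$ is admissible. The value divided by $\rho$ is
\[
\frac{q+1/m}{1-(m-1)\rho}+\frac1{m\rho}.
\]
For fixed $m$, this is convex in $\rho$ on the stated interval. It equals $2c$ at the left endpoint, and $2c+c/(qm)-c/m\le2c$ at the right endpoint.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:bar}}]
Let $A=L+\mu I$, so that $\lambda K_\emptyset=A^{-1}$. The block of $A$ on each clique $Q_\pm$ is $B=(N+1+\mu)I-\one\one^\top$. It satisfies
\[
B^{-1}=\frac1{N+1+\mu}\Big(I+\frac{\one\one^\top}{1+\mu}\Big),\qquad B^{-1}\one=\frac{\one}{1+\mu}.
\]
In particular, the entries of $B^{-1}$ lie in $[0,2/N]$. If $L_P$ is the Laplacian of the path, the Schur complement of the two cliques is
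\[
A_P=L_P+\mu I+\frac{N\mu}{1+\mu}\big(e_{-3}e_{-3}^\top+e_3e_3^\top\big).
\]
As $N\to\infty$, this tends to $L_P+(b-3)^{-1}(e_{-3}e_{-3}^\top+e_3e_3^\top)$. That matrix describes the path with each end grounded through a resistance $b-3$, and its inverse is $\Gamma$ restricted to $P$.

Put $\theta_x=1$ on $P$ and $\theta_x=1/(1+\mu)$ on the cliques. The block inversion formula shows that $A^{-1}(x,y)$ equals $\theta_x\theta_yA_P^{-1}(\pi x,\pi y)$, plus $B^{-1}(x,y)$ when $x$ and $y$ lie in the same clique. Hence $\lambda K_\emptyset(x,y)-\Gamma(\pi x,\pi y)\to0$ uniformly.

Now add the at most seven points of $S$ one at a time. After multiplication by $\lambda$, formula \eqref{eq:update} is the Gaussian conditioning formula with an extra term $\lambda\to0$ in the denominator. Since $\pi$ is injective on $S$, each denominator tends to a positive conditional variance of $W$, of which there are finitely many. The claim follows by induction.
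\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:res}}]
We have $\lambda K_S=(L+\mu I+\lambda^{-1}\sum_{s\in S}e_se_s^\top)^{-1}$. So $\lambda d(z,S)$ is the effective resistance from $z$ to ground when every vertex is joined to ground by a conductance $\mu$, and every point of $S$ is also joined to ground by a resistance $\lambda$. We use the Dirichlet and Thomson principles \citep[Chapter~2]{LP}.

The lower bound is trivial for $z\in S$. For $z\notin S$, let $u$ minimize $u^\top Lu$ subject to $u_z=1$ and $u=0$ on $S$. We may take $0\le u\le1$, and the minimum is $R(z,S)^{-1}$. The Dirichlet principle gives
\[
\{\lambda d(z,S)\}^{-1}\le u^\top Lu+\mu\|u\|^2\le R(z,S)^{-1}+n\mu .
\]

For the upper bound, assume $R(z,S)<\infty$ and take the unit current flow from $z$ to $S$. It has energy $R(z,S)$ and delivers amounts $i_s\ge0$, with $\sum_si_s=1$, to the points of $S$. Sending these amounts to ground through the resistances $\lambda$ adds energy $\lambda\sum_si_s^2\le\lambda$. The Thomson principle completes the proof.
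\end{proof}

\end{document}
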